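\documentclass[12pt,oneside]{article}
\usepackage[margin=30mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ecmp}{e^{\rm cmp}}
\newcommand{\ebin}{e^{\rm bin}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newtheorem*{alg}{Algorithm}

\title{Monte Carlo methods for $L^2$-approximation\\ from threshold comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We approximate real functions from the unit ball of a Hilbert space that is compactly embedded in $L^2$ by asking only whether $f(x)\ge t$, for randomly and adaptively chosen $x$ and $t$. For every such space, an expected number of $n$ comparisons is as good as $n$ arbitrary yes/no questions, up to an absolute factor in the error. For periodic Sobolev spaces of integer smoothness, we also find the polynomial rate of convergence for every fixed number of rounds of adaption. The optimal order in these spaces takes asymptotically $\ln\ln n/\ln(1+1/r)$ rounds, where $r$ is the polynomial rate of the singular values.
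\end{abstract}

\section{Introduction}

Suppose that a real valued function $f$ on a set $D$ can be observed only through a comparator. We name a point $x\in D$ and a threshold $t\in\IR$, and we are told whether $f(x)\ge t$. We call this a \emph{comparison}. Points and thresholds may depend on chance and on earlier answers, and a point may be used more than once. We know that $f$ lies in the unit ball $F_\circ$ of a Hilbert space $F$ with a compact embedding into $L^2(D,\mathcal A,\mu)$, and we judge an algorithm $A$ by
\[
 e^{\rm ran}(A)=\sup_{f\in F_\circ}\big(\IE\norm{f-A(f)}_2^2\big)^{1/2}.
\]
Let $\ecmp(n)$ be the infimum of this error over all algorithms whose expected number of comparisons is at most $n$ for each $f\in F_\circ$.

For exact function values, the corresponding minimal error $e(n)$ is well understood. Its benchmark is the sequence $\sigma(1)\ge\sigma(2)\ge\dots$ of singular values of the embedding, which describes the power of arbitrary linear functionals. Novak \cite{novak} showed that $e(n)\ge\sigma(2n)/\sqrt2$. For polynomial decay, Wasilkowski and Wo\'zniakowski \cite{ww} reached the order of $\sigma(n)$ up to a power of $\ln\ln n$ by repeatedly sampling the residual. Krieg \cite{krieg} refined their method and proved
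\[
 \sigma(2n)\asymp\sigma(n)\quad\Rightarrow\quad e(n)\asymp\sigma(n).
\]
Cohen and Dolbeault \cite{cd} traded the regularity assumption for oversampling. They obtained $e(Cn)\le C\sigma(n+1)$ with an absolute constant $C$. See also Chen and Price \cite{cp}, Chkifa and Dolbeault \cite{chd}, and the survey of Krieg and Ullrich \cite[Section~7]{ku}.

These results charge one unit for a real number. Rounding all data to the target accuracy takes about $\ln n$ comparisons per value if $\sigma(n)\asymp n^{-r}$, and leaves the order $(n/\ln n)^{-r}$. The method in \cite{krieg}, however, processes only residuals, and each of its steps has to gain only a constant factor. It should therefore need very few digits. This suggests two questions.
\begin{itemize}
 \item Are comparisons as powerful as arbitrary yes/no questions about $f$, in the way that function values are as powerful as arbitrary linear functionals?
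 \item With exact values, all data can be collected at once. With comparisons, every new residual means a new round of questions. How many rounds are needed?
\end{itemize}

Let $\ebin(n)$ be defined like $\ecmp(n)$, but with arbitrary yes/no questions. The best deterministic algorithms with at most $n$ such questions correspond to the best coverings of $F_\circ$ by $2^n$ balls in $L^2$. The infimum of their radii is the $n$-th entropy number. By Gordon, K\"onig and Sch\"utt \cite[Proposition~1.7]{gks}, it lies between $\gamma(n)$ and $6\gamma(n)$, where
\[
 \gamma(n)=\sup_{k\in\IN}\,2^{-n/k}\big(\sigma(1)\cdots\sigma(k)\big)^{1/k}.
\]
For particular classes, such as Lipschitz functions, Kolmogorov and Tikhomirov \cite{kt} already built efficient coverings from rounded function values. Krieg, Novak, Plaskota and Ullrich \cite{knpu} attain the entropy numbers of general problems with noisy measurements, but these may be arbitrary continuous nonlinear functionals. Adaptive thresholds are used by Baraniuk et al.\ \cite{bfnpw} for Gaussian measurements of sparse vectors and by Lau and Scarlett \cite{lau} for mean estimation. We know of no result for point values in general Hilbert spaces. Our answer to the first question needs neither regularity nor oversampling.

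\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for every real Hilbert space $F$ that is compactly embedded in $L^2$ and every $n\in\IN$,
\[
 \tfrac13\,\gamma(n)\le\ebin(n)\le\ecmp(n)\le C\,\gamma(n).
\]
The upper bound is achieved by an algorithm that makes at most $n$ comparisons in expectation and never more than $2n$.
\end{thm}

Our proof gives $C=2^{32}$, which is useless for moderate $n$. It is better to put the constants into the cost. For $\varepsilon>0$, let
\[
 m(\varepsilon)=\#\{j:\sigma(j)>\varepsilon\},\qquad
 H(\varepsilon)=\sum_{j=1}^{m(\varepsilon)}\log_2\frac{\sigma(j)}{\varepsilon}.
\]
In Section~\ref{sec:approx} we construct an explicit algorithm $A_\varepsilon$ with the following properties.

\begin{thm}\label{thm:explicit}
For every $F$ as in Theorem~\ref{thm:main} and every $\varepsilon>0$, we have $e^{\rm ran}(A_\varepsilon)\le13\,\varepsilon$. For each $f\in F_\circ$, the number of comparisons is at most
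\[
 H(\varepsilon)+28\,m(\varepsilon)
\]
in expectation and never exceeds $2H(\varepsilon)+28\,m(\varepsilon)$.
\end{thm}

The factor one in front of $H(\varepsilon)$ is what removes the oversampling from Theorem~\ref{thm:main}. If $m(\varepsilon)=o(H(\varepsilon))$, it also gives the exact asymptotic number of comparisons, see Corollary~\ref{cor:sharp}.

For the second question, let $\ecmp_k(n)$ be the minimal error if the comparisons have to be submitted in $k$ rounds.

\begin{thm}\label{thm:rounds}
Let $r>0$ and $q=r/(r+1)$. There is a constant $C_r$ with the following property. If $n\ge16$ and $\sigma(j)\le R\,j^{-r}$ for all $j\le n$, then
\begin{align*}
 \ecmp_k(n)&\le C_r R\,\Big(\frac{k\ln n}{n}\Big)^{r(1-q^k)} &&\text{for all } k\in\IN,\\
 \ecmp_k(n)&\le C_r R\,n^{-r} &&\text{for all } k\ge\frac{\ln\ln n}{\ln(1/q)}+C_r(\ln\ln\ln n)^2.
\end{align*}
\end{thm}

Neither the exponent nor the leading term in the number of rounds can be improved, as the classical spaces show.

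\begin{thm}\label{thm:lower}
Let $F$ be the isotropic Sobolev space of smoothness $s\in\IN$ on the $d$-torus, and let $r=s/d$ and $q=r/(r+1)$. There is some $c>0$, depending only on $s$ and $d$, such that
\[
 \ecmp_k(n)\ge c^k\,n^{-r(1-q^k)}\qquad\text{for all } k,n\in\IN.
\]
\end{thm}

So the stepwise structure of the methods in \cite{krieg,ww} cannot be avoided in these spaces once the data are comparisons. Doubly logarithmic numbers of rounds are known from other problems, for example from parallel maximum finding \cite{valiant} and batched Lipschitz bandits \cite{fhw}.

Theorems~\ref{thm:rounds} and~\ref{thm:lower} are proved in Section~\ref{sec:rounds}. Section~\ref{sec:int} derives an unbiased integration method from comparisons. Section~\ref{sec:general} treats classes that are not balls of Hilbert spaces.

\section{The Setting}

Let $(D,\mathcal A,\mu)$ be a measure space, let $L^2$ be the associated real Hilbert space, and let $F\ne\{0\}$ be a real Hilbert space that is contained in $L^2$ with a compact embedding. There is an orthonormal system $b_1,b_2,\dots$ in $L^2$ such that the functions $\sigma(j)b_j$ form an orthonormal basis of $F$. We put $\sigma(j)=0$ for $j>\dim F$. Let $V_m$ be the span of the functions $b_j$ with $j\le m$ and let $P_m$ be the orthogonal projection onto $V_m$. Then
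\begin{equation}\label{eq:tail}
 \norm{f-P_mf}_2\le\sigma(m+1)\qquad\text{for all } m\in\IN_0
\end{equation}
holds for every $f\in F_\circ$.

Point values refer to representatives that depend linearly on $f$. A smooth function on the torus represents itself. The points of our algorithms have distributions that are absolutely continuous with respect to $\mu$, so the choice of representatives has no influence on our upper bounds.

A \emph{question} is a map from $F$ to $\{0,1\}$. A deterministic algorithm uses the answers received so far to choose either a further question or an output in $L^2$. It has \emph{$k$ rounds} if it asks its questions in at most $k$ batches, each of which is determined by the answers to the earlier batches. A randomized algorithm is a family of deterministic algorithms indexed by a random element $\omega$. We assume that all quantities involved are jointly measurable in $\omega$ and $f$ if $f$ ranges over a finite dimensional subspace. The \emph{cost} of an algorithm is the supremum over $f\in F_\circ$ of the expected number of questions. The minimal errors
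\[
 \ebin(n)\le\ecmp(n)\le\ecmp_k(n)
\]
refer to algorithms of cost at most $n$.

Since $H(\varepsilon)$ is the maximum of $\sum_{j\le k}\log_2(\sigma(j)/\varepsilon)$ over $k\in\IN_0$, we have
\begin{equation}\label{eq:inverse}
 H(\varepsilon)\le n\quad\Longleftrightarrow\quad\gamma(n)\le\varepsilon.
\end{equation}
The definition of $H$ also gives, for all $a\ge0$,
\begin{equation}\label{eq:shift}
 a\,m(2^a\varepsilon)\le H(\varepsilon)-H(2^a\varepsilon)\le a\,m(\varepsilon).
\end{equation}

The Euclidean norm is denoted by $|\cdot|$, and inequalities between symmetric matrices are meant in the sense of quadratic forms. The notation $x_n\preccurlyeq y_n$ stands for $x_n=O(y_n)$, and $x_n\asymp y_n$ for this relation in both directions.

\section{A Method for Approximation by Comparisons}\label{sec:approx}

The method has two parts. Random points reduce the problem to the recovery of a vector. The coordinates of this vector are then located one after the other, each relative to a prediction from its predecessors.

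The first part is known in essence. It is the randomized barrier method of Chkifa and Dolbeault \cite[Algorithm~4.1]{chd}, which goes back to \cite{bss,ls}. We use a slightly different cutoff to obtain property~(b), and therefore include the proof.

\begin{lemma}\label{lem:points}
Let $V\subset L^2$ have the orthonormal basis $b_1,\dots,b_m$ and let $N=4m$. There are random points $x_1,\dots,x_N$ and weights $w_1,\dots,w_N>0$ such that the map $\Phi g=(w_ig(x_i))_{i\le N}$ satisfies
\begin{itemize}
 \item[\rm(a)] $\norm{v}_2\le|\Phi v|$ for all $v\in V$ and every realization,
 \item[\rm(b)] $\sum_{j=1}^m|\Phi b_j|^2\le8m$ for every realization,
 \item[\rm(c)] $\IE|\Phi g|^2\le8\norm{g}_2^2$ for all $g\in L^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $b=(b_1,\dots,b_m)^\top$. Starting with $M_0=mI$, we construct positive definite matrices $M_i$ with $\tr M_i^{-1}=1$, and hence $M_i\ge I$. Given $M_{i-1}$, put
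\[
 Y=M_{i-1}^{-1},\qquad Z=(M_{i-1}-I/2)^{-1},\qquad a=\tr YZ,\qquad W=\frac2aZ^2-Z.
\]
From $Z=Y+YZ/2$ we get $\tr Z=1+a/2$. The Cauchy--Schwarz inequality gives $a^2\le\tr Y\cdot\tr YZ^2=\tr YZ^2$. Thus $\tr Z^2\ge a+a^2/2$ and $\tr W\ge1$. The function $\rho=b^\top Wb$ has the integral $\tr W$. Its integral $\Gamma$ over the set $S=\{\rho>|b|^2/(2m)\}$ is therefore at least $1/2$. We draw $x_i\in S$ with the density $\rho\mathbf 1_S/\Gamma$ and set
\[
 w_i^2=\frac1{m\rho(x_i)},\qquad M_i=M_{i-1}-I/2+mw_i^2\,b(x_i)b(x_i)^\top.
\]
This matrix is positive definite, and the Sherman--Morrison formula yields
\[
 \tr M_i^{-1}=\tr Z-\frac{b^\top Z^2b}{\rho+b^\top Zb}(x_i)=\tr Z-\frac a2=1.
\]
Now (a) follows from $I\le M_N=-mI+m\sum_iw_i^2\,b(x_i)b(x_i)^\top$. Since $x_i\in S$, we have $w_i^2|b(x_i)|^2\le2$, which gives (b). Given the earlier points, the expectation of $w_i^2g(x_i)^2$ is at most $\norm{g}_2^2/(m\Gamma)$, which gives (c).
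\end{proof}

For $z\in\IR^N$, let $\Phi^+z$ be the minimizer of $|\Phi v-z|$ over $v\in V$. By (a), the linear map $\Phi^+$ has norm at most one and satisfies $\Phi^+\Phi v=v$ on $V$. If $P$ is the orthogonal projection onto $V$, it follows that
\begin{equation}\label{eq:stable}
 \norm{g-\Phi^+z}_2\le\norm{g-Pg}_2+|\Phi(g-Pg)|+|\Phi g-z|
\end{equation}
for all $g\in L^2$ and $z\in\IR^N$.

It remains to approximate the vector $\Phi f$. It lies near a known ellipsoid, but its distance from the ellipsoid is bounded only in mean square and may be concentrated in a few coordinates. We use predictive quantization with an adaptive step size, an idea from speech coding, see Jayant \cite{jayant}. The next lemma bounds its cost and its error for every single vector.

\begin{lemma}\label{lem:quant}
Let $\Sigma\ge I$ be a symmetric $N\times N$ matrix and let $\varepsilon>0$. For $y\in\IR^N$, put
\[
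 |y|_\Sigma=(y^\top\Sigma^{-1}y)^{1/2},\qquad\Delta(y)=\varepsilon+2|y|_\Sigma.
\]
There is a deterministic procedure which, for every $y\in\IR^N$, finds a vector $z$ with $|y-z|\le\Delta(y)$ by at most
\[
 \frac12\log_2\det\Sigma+5N+\log_2\frac{3\sqrt N\,\Delta(y)}{\varepsilon}
\]
questions of the form ``$y_i\ge t$?''.
\end{lemma}

\begin{proof}
Let $\Sigma=BB^\top$ be the Cholesky decomposition, with $B$ lower triangular. The number $B_{ii}^2$ is the minimum of $v^\top\Sigma v$ over all $v$ with $v_i=1$ and $v_j=0$ for $j>i$. Hence $B_{ii}\ge1$.

We construct $z=Bu$ together with step sizes $h_1,\dots,h_N$. Let $h_0=\varepsilon/\sqrt N$. When $u_1,\dots,u_{i-1}$ are known, comparisons of $y_i$ are comparisons of
\[
 s_i=\frac1{B_{ii}}\Big(y_i-\sum_{j<i}B_{ij}u_j\Big).
\]
We proceed as follows.
\begin{itemize}
 \item[(1)] Find the sign of $s_i$. From now on, one question shows either $|s_i|\le t$ or $|s_i|\ge t$, for any $t>0$ of our choice.
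 \item[(2)] Test $t=\max\{h_0,h_{i-1}/2\}$, and keep doubling $t$ until the answer shows $|s_i|\le t$. Let $h_i$ be the last value of $t$. Then $|s_i|$ lies in $[h_i/2,h_i]$ if a doubling took place, and in $[0,h_i]$ otherwise.
 \item[(3)] Bisect this interval $\lceil\log_2(2B_{ii})\rceil$ times. Let $u_i$ be the midpoint of the last interval, with the sign of $s_i$.
\end{itemize}
Step (3) ensures that $|y_i-z_i|=B_{ii}|s_i-u_i|\le h_i/4$. With $h=(h_1,\dots,h_N)$, we get $|y-z|\le|h|/4$ and, since $\Sigma\ge I$,
\[
 |u|=|z|_\Sigma\le|y|_\Sigma+|y-z|\le|y|_\Sigma+|h|/4.
\]
If a doubling took place, then $h_i\le2|u_i|$. Otherwise $h_i=\max\{h_0,h_{i-1}/2\}$, which is $h_0$ for $i=1$. Summing the squares gives $|h|^2\le\varepsilon^2+|h|^2/4+4|u|^2$. Therefore
\[
 \frac{\sqrt3}2|h|\le\varepsilon+2|u|\le\Delta(y)+\frac12|h|.
\]
This shows $|h|\le3\Delta(y)$ and proves the error bound.

The three steps take at most $1$, $2+\log_2(h_i/h_{i-1})$ and $2+\log_2B_{ii}$ questions, respectively. The sum over $i$ is $5N+\log_2(h_N/h_0)+\log_2\det B$, and $h_N\le3\Delta(y)$.
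\end{proof}

We can now define the method of Theorem~\ref{thm:explicit}.

\begin{alg}
Let $m=m(\varepsilon)$. If $m=0$, set $A_\varepsilon=0$. Otherwise, do the following.
\begin{itemize}
 \item Draw $\Phi$ according to Lemma~\ref{lem:points} for the space $V_m$.
 \item Let $G$ be the matrix with the columns $\Phi b_1,\dots,\Phi b_m$, and put
 \[
  S=\varepsilon^{-1}\operatorname{diag}(\sigma(1),\dots,\sigma(m)),\qquad\Sigma=I+GS^2G^\top.
 \]
 \item Apply Lemma~\ref{lem:quant} to $y=\Phi f$ and return $A_\varepsilon(f)=\Phi^+z$. If this would take more than $2H(\varepsilon)+28m$ comparisons, stop and return zero.
\end{itemize}
\end{alg}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
If $m=0$, the error is $\sigma(1)\le\varepsilon$. Let $m\ge1$ and $f\in F_\circ$. By \eqref{eq:tail} and Lemma~\ref{lem:points}(c), the random variable $\tau=|\Phi(f-P_mf)|$ satisfies $\IE\tau^2\le8\varepsilon^2$. We have $\Phi P_mf=\varepsilon\,GSv$ for some $v\in\IR^m$ with $|v|\le1$. Since $(GS)^\top\Sigma^{-1}GS\le I$ and $\Sigma^{-1}\le I$, it follows that
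\[
 |y|_\Sigma\le\varepsilon+\tau\qquad\text{and}\qquad\Delta(y)\le3\varepsilon+2\tau.
\]
By $S\ge I$ and Lemma~\ref{lem:points}(b), the trace of $S^{-2}+G^\top G$ is at most $9m$. The inequality between the geometric and the arithmetic mean gives
\[
 \det\Sigma=\det(I+SG^\top GS)=(\det S)^2\det(S^{-2}+G^\top G)\le4^{H(\varepsilon)}\,9^m.
\]
Note that $m\log_23+20m+\log_2(6\sqrt m)\le24.2\,m$. By Lemma~\ref{lem:quant}, the uninterrupted procedure takes at most
\begin{equation}\label{eq:cost}
 H(\varepsilon)+24.2\,m+\log_2(3+2\tau/\varepsilon)
\end{equation}
comparisons. By Jensen's inequality, the last term has an expectation of at most $\log_2(3+2\sqrt8)<3.2$. This proves the statements on the cost.

If the procedure is completed, then \eqref{eq:stable} yields
\begin{equation}\label{eq:pathwise}
 \norm{f-A_\varepsilon(f)}_2\le4\varepsilon+3\tau.
\end{equation}
If it is interrupted, then \eqref{eq:cost} shows that $\log_2(3+2\tau/\varepsilon)\ge H(\varepsilon)\ge\log_2(\sigma(1)/\varepsilon)$. In this case $\norm f_2\le\sigma(1)\le3\varepsilon+2\tau$, and \eqref{eq:pathwise} holds as well. Hence $e^{\rm ran}(A_\varepsilon)\le(4+3\sqrt8)\,\varepsilon\le13\,\varepsilon$.
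\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varepsilon=2^{28}\gamma(n)$. By \eqref{eq:shift} and \eqref{eq:inverse},
\[
 H(\varepsilon)+28\,m(\varepsilon)\le H(\gamma(n))\le n.
\]
Theorem~\ref{thm:explicit} now gives the upper bound with $C=13\cdot2^{28}<2^{32}$.

The lower bound is Shannon's argument from rate distortion theory. The facts on entropy that we use can be found in \cite{ct}. Let $A$ be an algorithm with arbitrary questions and cost at most $n$. Let $k\le\dim F$, and let $f$ be uniformly distributed on the ellipsoid $F_\circ\cap V_k$, independently of $\omega$. The Euclidean unit ball of $\IR^k$ contains a cube of side length $2/\sqrt k$. So the differential entropy of $f$ in bits satisfies
\[
 \mathsf h(f)\ge\log_2\big((2/\sqrt k)^k\,\sigma(1)\cdots\sigma(k)\big).
\]
Let $Y$ be the string of answers. For fixed $\omega$, its possible values form a prefix code. The entropy of $Y$ given $\omega$ is hence at most its expected length, which is at most $n$. The output is a function of $(Y,\omega)$, and Gaussian vectors maximize the entropy for a given second moment. Thus
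\[
 \mathsf h(f)-n\le\mathsf h(f\mid Y,\omega)\le\mathsf h\big(f-P_kA(f)\big)\le\frac k2\log_2\frac{2\pi\mathrm e\;e^{\rm ran}(A)^2}{k}.
\]
We solve for the error and take the supremum over $k$. This gives $e^{\rm ran}(A)\ge\sqrt{2/(\pi\mathrm e)}\,\gamma(n)\ge\gamma(n)/3$.
\end{proof}

For polynomial decay, the constants are moderate.

\begin{cor}\label{cor:poly}
If $r>0$ and $\sigma(j)\le R\,j^{-r}$ for all $j\le n$, then
\[
 \ecmp(n)\le13\,R\,\Big(\frac{28+1.5\,r}{n}\Big)^r.
\]
If $F$ is infinite dimensional and $\sigma(2n)\asymp\sigma(n)$, then $\ecmp(n)\asymp\sigma(n)$.
\end{cor}

\begin{proof}
Let $M=n/(28+1.5\,r)$ and $\varepsilon=RM^{-r}$. Then $m(\varepsilon)\le M$ and $H(\varepsilon)\le r\int_0^M\log_2(M/t)\,{\rm d}t\le1.5\,rM$, so Theorem~\ref{thm:explicit} applies. Under the second assumption, there is some $r>0$ with $\sigma(2j)\ge2^{-r}\sigma(j)$ for all $j$, and we may take $R=(2n)^r\sigma(n)$. Conversely, $k=n$ shows that $\gamma(n)\ge\sigma(n)/2$.
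\end{proof}

Under the regularity assumption of \cite{krieg}, the optimal order for $n$ exact function values is thus reached with an expected number of $n$ bits in total. For fast decay, we obtain the asymptotic constant.

\begin{cor}\label{cor:sharp}
Assume that $m(\varepsilon)=o(H(\varepsilon))$ as $\varepsilon\to0$. Then the least $n$ with $\ecmp(n)\le\varepsilon$ and the least $n$ with $\ebin(n)\le\varepsilon$ both equal $(1+o(1))H(\varepsilon)$.
\end{cor}

\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:explicit} and by \eqref{eq:inverse}, both numbers lie between $H(3\varepsilon)$ and $H(\varepsilon/13)+28\,m(\varepsilon/13)+1$. By \eqref{eq:shift}, we have $H(c\varepsilon)/H(\varepsilon)\to1$ for every $c>0$.
\end{proof}

\begin{ex}[Isotropic Sobolev functions on the torus]\label{ex:iso}
Let $D=[0,1)^d$ be the torus with the Lebesgue measure, let $s\in\IN$, and let $\norm f_F^2=\sum_{\norm\alpha_1\le s}\norm{D^\alpha f}_2^2$. With $r=s/d$, we have $\sigma(n)\asymp n^{-r}$ and hence $\ecmp(n)\asymp n^{-r}$. This includes the case $s\le d/2$, in which $F$ contains unbounded functions.
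\end{ex}

\begin{ex}[Mixed order Sobolev functions on the torus]\label{ex:mix}
On the same domain, let $r\in\IN$ and $\norm f_F^2=\sum_{\norm\alpha_\infty\le r}\norm{D^\alpha f}_2^2$. It is known that $\sigma(n)\asymp n^{-r}\ln^{r(d-1)}n$, and that $\sigma(n)\le(2/n)^p$ for all $n$ with $p=r/(2+\ln d)$, see \cite[Example~1]{krieg} and the references there. Corollary~\ref{cor:poly} gives
\[
 \ecmp(n)\asymp n^{-r}\ln^{r(d-1)}n\qquad\text{and}\qquad\ecmp(n)\le13\,\Big(\frac{56+3p}{n}\Big)^p\quad\text{for all } n\in\IN.
\]
The preasymptotic bound for exact values in \cite{krieg} is $2\,(2^{\lceil2p+4\rceil}/n)^p$.
\end{ex}

\begin{ex}[Exponential decay]
Let $F$ be any space with $\sigma(j)=2^{-j^\alpha}$ for some $\alpha>0$, and write $\lambda=\log_2(1/\varepsilon)$. Then $m(\varepsilon)\sim\lambda^{1/\alpha}$ and $H(\varepsilon)\sim\frac{\alpha}{\alpha+1}\lambda^{1+1/\alpha}$. By Corollary~\ref{cor:sharp}, the latter is the asymptotic cost of the error $\varepsilon$, regardless of the functions $b_j$.
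\end{ex}

\begin{rem}[Implementation and randomization]
The algorithm $A_\varepsilon$ does not use a covering of $F_\circ$. It needs the first $m$ singular values and functions, $4m$ draws from the densities in Lemma~\ref{lem:points}, and linear algebra with matrices of size at most $4m$. Randomization cannot be dropped from Theorem~\ref{thm:main}. If $\sigma$ is not square summable, deterministic algorithms may be far worse even with exact function values, see Hinrichs, Novak and Vyb\'iral \cite{hnv}.
\end{rem}

\section{A Method with Few Rounds}\label{sec:rounds}

The algorithm $A_\varepsilon$ is entirely sequential. To save rounds, we return to the iteration on residuals from \cite{krieg,ww} and round the residuals like floating point numbers.

Let $n\ge16$ and $\sigma(j)\le R\,j^{-r}$ for $j\le n$. For a real number $M\in[1,n]$, we say that an algorithm has \emph{level $M$} if its outputs lie in $V_{\lfloor M\rfloor}$ and its error is at most $6RM^{-r}$. The zero algorithm has level one.

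\begin{alg}
Let $A$ have level $M$ and let $M\le M'\le n$. Draw $\Phi$ according to Lemma~\ref{lem:points} for the space $V_{\lfloor M'\rfloor}$, independently of $A$. It has $N\le4M'$ points. Put
\[
 \varepsilon=R\,(M')^{-r},\qquad\eta=\frac1{30}\Big(\frac M{M'}\Big)^r,\qquad a=\frac\varepsilon{\sqrt N},
\]
and let $t_j=a(1+\eta)^{j-1}$ for $1\le j\le J$, where $J$ is minimal with $t_J\ge R/\eta$. Let $t_0=0$ and $t_{J+1}=\infty$.
\begin{itemize}
 \item For each coordinate of $y=\Phi(f-A(f))$, find its sign and an index $j\in\{0,\dots,J\}$ with $t_j\le|y_i|\le t_{j+1}$. Let $z_i$ be $t_j$ with the sign of $y_i$.
 \item Let $A'(f)$ be the point of the ball $\{g\in L^2:\norm g_2\le R\}$ that is closest to $A(f)+\Phi^+z$.
\end{itemize}
\end{alg}

Since $A(f)$ is known at this stage, comparisons of $y_i$ are comparisons of $f(x_i)$.

\begin{lemma}\label{lem:step}
The algorithm $A'$ has level $M'$. There is some $c\ge2$, depending only on $r$, such that the step from $A$ to $A'$ can be performed in either of the following ways:
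\begin{itemize}
 \item[\rm(i)] in one round with at most $c\,M'(M'/M)^r\ln n$ comparisons,
 \item[\rm(ii)] in at most $3+\log_2\log_2\big(c\,(M'/M)^r\ln n\big)$ rounds with at most $c\,M'(M'/M)^{4r}$ comparisons in expectation.
\end{itemize}
\end{lemma}

\begin{proof}
The last operation is a rescaling, so the output lies in $V_{\lfloor M'\rfloor}$. Let $f\in F_\circ$ and $P=P_{\lfloor M'\rfloor}$. Our assumption and the monotonicity of $\sigma$ give $\norm{f-Pf}_2\le\varepsilon$. With $\tau=|\Phi(f-Pf)|$, Lemma~\ref{lem:points}(c) yields
\[
 \IE\tau^2\le8\varepsilon^2\qquad\text{and}\qquad\IE|y|^2\le8\,(6RM^{-r})^2=\frac{8\varepsilon^2}{25\eta^2}.
\]
If $|y|<t_J$, then $|y_i-z_i|\le a+\eta|y_i|$ for all $i$, and so $|y-z|\le\varepsilon+\eta|y|$. We apply \eqref{eq:stable} to $g=f-A(f)$, for which $g-Pg=f-Pf$. Since $\norm f_2\le R$, the projection onto the ball does not increase the error. Hence the error is at most $2\varepsilon+\tau+\eta|y|$. If $|y|\ge t_J$, the error is at most $2R\le2\eta|y|$. In both cases it is at most $2\varepsilon+\tau+2\eta|y|$, and
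\[
 e^{\rm ran}(A')\le\big(2+\sqrt8+\tfrac25\sqrt8\big)\,\varepsilon\le6\varepsilon.
\]

From $R/(\eta a)\le60\,n^{2r+1/2}$ and $\ln(1+\eta)\ge\eta/2$, we see that $J$ is at most a constant multiple of $(M'/M)^r\ln n$. For (i), we compare each $y_i$ with $0,\pm t_1,\dots,\pm t_J$ at once.

For (ii), we spend one round on the signs. Then, in parallel for all $i$, we test $|y_i|$ against $t_j$ for $j=2,4,16,256,\dots$, squaring the index from one round to the next. We stop at the first index $j_i$ that exceeds $J$ or for which the answer shows $|y_i|\le t_{j_i}$. A last round tests $|y_i|$ against all $t_j$ with $1\le j\le\min\{j_i,J\}$. As $J\ge2$, these are at most $3+\log_2\log_2J$ rounds. Coordinate $i$ takes at most $1+2j_i$ comparisons. Either $j_i=2$, or
\[
 |y_i|\ge t_{\sqrt{j_i}}\ge a\eta\sqrt{j_i}.
\]
The total number is therefore at most $5N+2|y|^2/(a\eta)^2$, and its expectation is at most $5N+N\eta^{-4}$.
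\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Let $c$ be as in Lemma~\ref{lem:step} and put $\nu=n/(2ck\ln n)$. If $\nu<1$, the zero algorithm satisfies the first bound. Otherwise, we pass through the levels
\[
 M_\ell=\nu^{1-q^\ell},\qquad\ell=0,\dots,k,
\]
by steps of type (i). They satisfy $M_\ell(M_\ell/M_{\ell-1})^r=\nu$, so the $k$ rounds take at most $n/2$ comparisons. The error is at most $6R\,\nu^{-r(1-q^k)}$. This proves the first bound.

For the second bound we may assume that $n$ is large in terms of $r$, since otherwise the zero algorithm suffices. We start as above with $k=\lceil\ln\ln n/\ln(1/q)\rceil$ rounds. Then $q^k\le1/\ln n$ and $M_k\ge\nu/\mathrm e$. Thus $M_k=n/\Lambda_0$ with $1\le\Lambda_0\le(\ln n)^2$. Put
\[
 \theta=\frac{8r}{8r+1},\qquad\Lambda_i=\Lambda_0^{\theta^i},
\]
and choose $\Lambda_*\ge2$, depending only on $r$, such that $c\sum_{j\ge0}\Lambda_*^{-\theta^{-j}/2}\le1/2$. By steps of type (ii), we pass through the levels $n/\Lambda_i$ for all $i\ge1$ with $\Lambda_i\ge\Lambda_*$. Step $i$ has a cost of at most
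\[
 c\,\frac n{\Lambda_i}\Big(\frac{\Lambda_{i-1}}{\Lambda_i}\Big)^{4r}=c\,n\,\Lambda_i^{-1/2}.
\]
Summing backwards from the last step, we find a total of at most $n/2$. Since $\Lambda_0\le(\ln n)^2$, there are $O(\ln\ln\ln n)$ steps, and each has $O(\ln\ln\ln n)$ rounds. The final level is at least $n/\Lambda_*^{1/\theta}$, which gives the error bound.
\end{proof}

For the lower bound, we place small bumps of random height on the plateaus of larger bumps. A comparison can detect a bump only if its threshold is close to the height of the plateau below it. We show that, on most cubes, each round uncovers at most one generation.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the norm of Example~\ref{ex:iso}. Fix $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]^d$. For a half-open cube $Q$, let $\psi_Q$ be the shifted and dilated copy of $\psi$ on $Q$.

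\emph{The random input.} Put $\nu=4k\,2^{dk}n$ and $m_0=1$. For $\ell=1,\dots,k$, let $m_\ell$ be the least power of $2^d$ with
\[
 m_\ell\ge\max\big\{2^dm_{\ell-1},\ \nu^{1-q}m_{\ell-1}^q\big\}.
\]
We then have
\begin{equation}\label{eq:scales}
 m_\ell^{1+r}\ge\nu\,m_{\ell-1}^r\qquad\text{and}\qquad m_\ell\le2^{d\ell}\nu^{1-q^\ell},
\end{equation}
where the second inequality follows by induction. Generation zero consists of the unit cube. The children of a cube of generation $\ell-1$ are obtained by dividing the concentric cube of half its side length into cubes of volume $1/m_\ell$. Generation $\ell$ is thus a family $\mathcal G_\ell$ of $2^{-d\ell}m_\ell$ disjoint cubes. Let
\[
 f=\sum_{\ell=0}^ka_\ell\sum_{Q\in\mathcal G_\ell}\xi_Q\psi_Q,\qquad a_\ell=\frac{m_\ell^{-r}}{4\norm\psi_F},
\]
where the $\xi_Q$ are uniformly distributed on $[-1,1]$ and independent of each other and of $\omega$. Since $\norm{\psi_Q}_F^2\le m_\ell^{2r-1}\norm\psi_F^2$ for $Q\in\mathcal G_\ell$, the $\ell$-th term has norm at most $2^{-d\ell/2}/4$ in $F$. Hence $f\in F_\circ$.

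For $Q\in\mathcal G_\ell$, let $f^Q$ arise from $f$ by deleting the terms of $Q$ and all its descendants. We call a function $g$ a \emph{$Q$-perturbation} if $g=f^Q$ outside $Q$ and $|g-f^Q|\le2a_\ell$ on $Q$. Since $a_{j+1}\le a_j/2$ for all $j$, the function $f$ is a $Q$-perturbation, and so is $f^{Q'}$ for every child $Q'$ of $Q$.

\emph{Hidden cubes.} Let $A$ be a comparison algorithm with $k$ rounds and cost at most $n$. For $Q\in\mathcal G_\ell$, let $U_Q$ be the following event: in the run of $A$ on $f^Q$, every comparison $(x,t)$ of the first $\ell$ rounds with $x\in Q$ satisfies $|t-f^Q(x)|>2a_\ell$. This event is determined by $(f^Q,\omega)$, which is independent of $\xi_Q$. On $U_Q$, induction over the rounds shows that every $Q$-perturbation produces the same answers as $f^Q$ in the first $\ell$ rounds. It therefore leads to the same comparisons in the first $\ell+1$ rounds if $\ell<k$, and to the same output if $\ell=k$.

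Let $\ell<k$ and let $Q'$ be a child of $Q$. Let $N_{Q'}$ be the number of comparisons with $x\in Q'$ in the first $\ell+1$ rounds of the run on $f^Q$. On $Q'$ we have $f^{Q'}=f^Q+a_\ell\xi_Q$. So if $U_Q$ occurs and $U_{Q'}$ does not, one of these $N_{Q'}$ comparisons satisfies
\[
 |t-f^Q(x)-a_\ell\xi_Q|\le2a_{\ell+1}.
\]
Given $(f^Q,\omega)$, each of them does so with probability at most $2a_{\ell+1}/a_\ell$. Thus
\[
 \IP(U_Q)-\IP(U_{Q'})\le\frac{2a_{\ell+1}}{a_\ell}\,\IE\big[\mathbf 1_{U_Q}N_{Q'}\big].
\]
On $U_Q$, the same comparisons are made in the run on $f$. The expectations on the right hand side hence sum to at most $n$ over all $Q'\in\mathcal G_{\ell+1}$. Let $p_\ell$ be the average of $\IP(U_Q)$ over $Q\in\mathcal G_\ell$. All cubes of one generation have equally many children, so \eqref{eq:scales} gives
\[
 p_\ell-p_{\ell+1}\le\frac{2a_{\ell+1}}{a_\ell}\cdot\frac{2^{d(\ell+1)}n}{m_{\ell+1}}
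 \le2^{dk+1}n\,\frac{m_\ell^r}{m_{\ell+1}^{1+r}}\le\frac1{2k}.
\]
As $p_0=1$, we obtain $p_k\ge1/2$.

\emph{The error.} For $Q\in\mathcal G_k$, we have $f=f^Q+a_k\xi_Q\psi_Q$, and $A(f)=A(f^Q)$ on $U_Q$. Since $\xi_Q$ has mean zero and variance $1/3$,
\[
 \IE\int_Q|f-A(f)|^2\,{\rm d}x\ge\IP(U_Q)\,\frac{a_k^2\norm\psi_2^2}{3m_k}.
\]
Summation over $\mathcal G_k$ gives $e^{\rm ran}(A)^2\ge2^{-dk}a_k^2\norm\psi_2^2/6$. By \eqref{eq:scales}, we have $m_k\le2^{(2d+2)k}n^{1-q^k}$, and the claim follows.
\end{proof}

\begin{cor}\label{cor:rounds}
Let $F$ and $r$ be as in Example~\ref{ex:iso} or Example~\ref{ex:mix}, and let $q=r/(r+1)$. For every fixed $k$,
\[
 \ecmp_k(n)=n^{-r(1-q^k)+o(1)}.
\]
There is a sequence $k(n)=(1+o(1))\ln\ln n/\ln(1/q)$ with $\ecmp_{k(n)}(n)\preccurlyeq\sigma(n)$. Conversely, $\ecmp_{k(n)}(n)\preccurlyeq\sigma(n)$ implies
\[
 k(n)\ge\frac{\ln\ln n-\ln\ln\ln n}{\ln(1/q)}-O(1).
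\]
\end{cor}

\begin{proof}
Theorem~\ref{thm:rounds} applies with $R\asymp n^r\sigma(n)$, which is at most of the order of a power of $\ln n$. The bound of Theorem~\ref{thm:lower} also holds in Example~\ref{ex:mix}. Indeed, the functions that depend only on the first variable form an isometric copy of the univariate space, and averaging the output over the other variables does not increase their error. If $\ecmp_k(n)\preccurlyeq\sigma(n)$ for $k=k(n)$, this lower bound implies $q^k\ln n\preccurlyeq k+\ln\ln n$. For those $n$ with $k\le\ln\ln n/\ln(1/q)$, we get $q^k\preccurlyeq\ln\ln n/\ln n$, which is the last claim. For the other $n$, there is nothing to prove.
\end{proof}

For $s=d=1$, the optimal rates with one, two and three rounds are $1/2$, $3/4$ and $7/8$. The order $n^{-1}$ takes asymptotically $\log_2\ln n$ rounds.

\begin{rem}[What is left open]
For fixed $k$, our bounds do not determine the logarithmic factors in $\ecmp_k(n)$. We also do not know whether the upper bound of Theorem~\ref{thm:main} holds for all singular values if every single run is limited to $n$ comparisons instead of $2n$. If $\sigma(2n)\asymp\sigma(n)$, this distinction has no effect on the order.
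\end{rem}

\section{A Method for Integration by Comparisons}\label{sec:int}

Let $\mu$ be a probability measure and $I(f)=\int_Df\,{\rm d}\mu$. As in \cite[Section~4]{krieg}, we use an approximation of $f$ as a control variate. Classical randomized rounding keeps the result unbiased.

\begin{alg}
Let $A$ be a comparison algorithm with cost at most $n$ and error at most $\delta$, where $\delta>0$. Let $X_1,\dots,X_n$ have the distribution $\mu$ and let $U_1,\dots,U_n$ be uniform on $[0,1)$, all independent of each other and of $A$. Set
\[
 S_n(f)=I(A(f))+\frac\delta n\sum_{i=1}^nZ_i,\qquad Z_i=\Big\lfloor\frac{(f-A(f))(X_i)}\delta+U_i\Big\rfloor.
\]
\end{alg}

\begin{cor}
The method $S_n$ can be carried out by comparisons with a cost of at most $4n$. For every $f\in F_\circ$, it is unbiased and satisfies
\[
 \big(\IE|I(f)-S_n(f)|^2\big)^{1/2}\le\frac{\sqrt5}2\,\delta\,n^{-1/2}.
\]
One may take $\delta=C\gamma(n)$ with the constant of Theorem~\ref{thm:main}.
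\end{cor}

\begin{proof}
Let $v_i=(f-A(f))(X_i)/\delta$, so that $\IE v_i^2\le1$. Given $A(f)$ and $X_i$, the integer $Z_i$ has mean $v_i$ and variance at most $1/4$, and $|Z_i|$ has mean $|v_i|$. Given $A(f)$, the $Z_i$ are independent and $S_n(f)$ has mean $I(f)$. The mean square error is therefore at most $\delta^2\,\IE Z_1^2/n\le5\delta^2/(4n)$. We find $Z_i$ by testing its sign and then counting away from zero. This takes at most $|Z_i|+2$ comparisons, and hence at most three in expectation.
\end{proof}

In Example~\ref{ex:iso}, we obtain the order $n^{-s/d-1/2}$. This is the optimal order of Monte Carlo integration with exact function values, see \cite{novakbook}.

\section{Other types of a priori knowledge}\label{sec:general}

The two terms in Theorem~\ref{thm:explicit} have a meaning beyond Hilbert spaces. One is the logarithm of a covering number, and the other is the dimension of a good subspace. The following theorem uses only these two quantities. In contrast to $A_\varepsilon$, its algorithm works with a whole covering, which is usually exponentially large.

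\begin{thm}\label{thm:general}
Let $V\subset L^2$ have dimension $m\in\IN$, let $g_1,\dots,g_M\in L^2$ and let $\varepsilon>0$. There is a randomized comparison algorithm $A$ with the following property. For every $f\in L^2$ with
\[
 \inf_{v\in V}\norm{f-v}_2\le\varepsilon\qquad\text{and}\qquad\min_{j\le M}\norm{f-g_j}_2\le\varepsilon,
\]
we have $\IE\norm{f-A(f)}_2^2\le(5\varepsilon)^2$, and the expected number of comparisons is at most $\log_2M+30\,m$.
\end{thm}

\begin{proof}
We use the search of Gilbert and Moore \cite{gm} coordinate by coordinate, as Fredman \cite{fredman} did for sorting. Let $p$ be a strictly positive probability on $\IZ$ and put $c(l)=\sum_{i<l}p(i)+p(l)/2$. The map $c$ is increasing, so bisection for $c(l)$ in $[0,1]$ consists of threshold questions about $l$. All other values of $c$ are more than $p(l)/2$ away from $c(l)$. An unknown integer $l$ is hence identified after at most $\log_2(1/p(l))+2$ questions.

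Draw $\Phi$ according to Lemma~\ref{lem:points} and put $a=\varepsilon/\sqrt N$. For $g\in L^2$, let $\kappa(g)\in\IZ^N$ be the coordinatewise integer part of $\Phi g/a$. Threshold questions about $\kappa_i(f)$ are comparisons. We define a probability on $\IZ^N$ by
\[
 \pi(\kappa)=\frac1M\sum_{j=1}^M\prod_{i=1}^N\frac{2^{-|\kappa_i-\kappa_i(g_j)|}}3.
\]
We find $\kappa_1(f),\dots,\kappa_N(f)$ in turn, taking for $p$ the conditional distribution under $\pi$ given the coordinates found so far. The conditional probabilities multiply to $\pi(\kappa(f))$. If $\norm{f-g_j}_2\le\varepsilon$, the number of comparisons is thus at most
\[
 2N+\log_2M+N\log_23+\sum_{i=1}^N|\kappa_i(f)-\kappa_i(g_j)|.
\]
The last sum is at most $N+N|\Phi(f-g_j)|/\varepsilon$, whose expectation is at most $(1+\sqrt8)N$. With $N=4m$, this proves the bound on the cost. We return $A(f)=\Phi^+(a\kappa(f))$. Since $|\Phi f-a\kappa(f)|\le\varepsilon$, the root mean square error is at most $(2+\sqrt8)\,\varepsilon$ by \eqref{eq:stable} and Lemma~\ref{lem:points}(c).
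\end{proof}

Krieg \cite[Section~5]{krieg} also considers the class $K$ of all $f\in L^2$ that satisfy \eqref{eq:tail}. It is compact and convex and contains $F_\circ$. Comparisons attain its entropy numbers as well, again without oversampling.

\begin{cor}
If $K$ can be covered by $2^n$ balls of radius $\varrho>0$ in $L^2$, then there is a randomized algorithm which, for each $f\in K$, makes at most $n$ comparisons in expectation and has a root mean square error of at most $2^{37}\varrho$.
\end{cor}

\begin{proof}
Let $\varepsilon=2^{34}\varrho$ and $m=m(\varepsilon)$. If $m=0$, the zero algorithm suffices. Otherwise, let $\{g_1,\dots,g_M\}$ be a maximal subset of $K$ with mutual distances larger than $\varepsilon$. Every $f\in K$ satisfies the assumptions of Theorem~\ref{thm:general} with $V=V_m$.

The ball of radius $\varepsilon/4$ in $V_m$ lies in $K$. By a comparison of volumes, it contains at least $2^{30m}$ points $v_l$ with mutual distances larger than $2^{-32}\varepsilon$. The points $(g_j+v_l)/2$ lie in $K$ and have mutual distances larger than $2^{-33}\varepsilon=2\varrho$. Each ball of the covering contains at most one of them. Hence $\log_2M+30\,m\le n$, and Theorem~\ref{thm:general} gives the error bound $5\varepsilon\le2^{37}\varrho$.
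\end{proof}

\end{document}
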